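# A Phase Transition in the Redundancy of Universal Lossless Coding for Piecewise Stationary Memoryless Sources with Frequent Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax redundancy of piecewise stationary memoryless sources is studied when the number of changes is proportional to the string length $n$, so that the mean segment length $m$ stays bounded. The alphabet has a fixed size $r$, every distribution on it is allowed in every segment, and the number of changes is known. It is shown that a phase transition occurs at $m^*=(r+3)/(r-1)$, which is $5$ for binary sources. For fixed $m<m^*$, the minimax average redundancy exceeds the logarithm of the number of strings with at most $n/m$ runs by only $O(1)$. This excess is $\ln\ln n+O(1)$ nats at $m=m^*$, and it is linear in $n$ for fixed $m>m^*$. As $m$ decreases to $m^*$, the excess per letter vanishes as $\exp\{-(x^*+o(1))/(m-m^*)\}$ for an explicit constant $x^*$, and the next term of the exponent is also found. The critical length is determined as well for the Rényi redundancy of every order greater than one, and for the pointwise redundancy, where it is $3$ for binary sources.

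**Index Terms:** Piecewise stationary source, universal coding, minimax redundancy, capacity, Rényi redundancy, phase transition.

## 1. Introduction

A piecewise stationary source (PSS) emits a string in independent segments, each governed by its own unknown parameter. A universal code for such sources pays both for the segmental parameters and for the times of the transitions between segments. Merhav [1] determined the two costs for a fixed number of segments, and sequential schemes were developed by Willems [2] and by Shamir and Merhav [3]. Shamir and Costello [4] then let the number $q$ of segments grow with the length $n$. For regular $k$-parameter families and $q=o(n)$, they showed that the total redundancy is

$$(1+o(1))\left(\tfrac12 kq+q-1\right)\ln m,\qquad m=n/q, \tag{1.1}$$

both in the minimax sense and for almost every source.

The case in which $q$ is of order $n$ is set aside in [4]. Later work, such as [5]–[7], gives upper bounds for general numbers of changes, but does not determine the redundancy in this case. In this paper we ask what becomes of the cost of the parameters when $m$ stays bounded. We consider memoryless segments over $r$ letters, with no restriction on the letter probabilities.

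The sources whose segmental distributions are all point masses provide a natural baseline. They emit the $N$ strings with at most $q$ runs, and their minimax redundancy is $\ln N$. If $m\le r/(r-1)$, these strings form a constant fraction of all strings, and the uniform code is optimal within $O(1)$ for the whole class. For fixed $m>r/(r-1)$,

$$\ln N=n\left[h(1/m)+\frac{\ln(r-1)}m\right]-\frac12\ln n+O(1), \tag{1.2}$$

where $h$ is the binary entropy. The linear term is the fixed share bound of Herbster and Warmuth [8] for $r$ experts, each of which always predicts the same letter.

Let $R$ be the minimax average redundancy of the whole class. The *excess* $\Delta=R-\ln N$ is the price of allowing arbitrary letter probabilities. In view of (1.1), one might expect a positive price per segment. This is false below the critical length $m^*=(r+3)/(r-1)$. For fixed $m$ we prove

$$\Delta=\begin{cases}O(1),&m<m^*,\\ \ln\ln n+O(1),&m=m^*,\\ \Theta(n),&m>m^*.\end{cases} \tag{1.3}$$

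Thus (1.2) is the minimax redundancy of the whole class for $r/(r-1)<m<m^*$.

The linear excess sets in more slowly than any power of $m-m^*$. For binary sources, letting first $n\to\infty$ and then $m\downarrow5$,

$$\frac\Delta n=\exp\left\{-\frac{x^*+o(1)}{m-5}\right\},\qquad x^*=12\,\ln4\,\ln\tfrac54=3.712\ldots \tag{1.4}$$

At finite $n$, the transition occupies a window of width $1/\ln n$. If $m=5+x/\ln n$ with $x$ fixed, then

$$\Delta=\ln\ln n+O(1)\quad(x<x^*),\qquad\qquad \Delta=n^{1-x^*/x+o(1)}\quad(x>x^*). \tag{1.5}$$

Theorem 4.1 gives these results for every $r$, together with the next term of the exponent in (1.4).

The mechanism is as follows. In the count (1.2), one more transition is worth $\lambda\approx\ln[(r-1)(m-1)]$ nats. A segment of fair coin tosses changes its letter at every other step without using a transition, but its entropy of $\ln2$ per letter is not redundancy. It breaks even at $\lambda=\ln4$, and an inequality of Harremoës and Topsøe [9] shows that no other distribution does so earlier. Slightly beyond this point, only very long coin segments gain. Such segments are easy to recognize, so they can be hidden among deterministic runs only at an exponentially small density. The main work is to find this density, and to construct a single code which shows that no other arrangement of segments does better.

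The paper is organized as follows. Section 2 defines the model, and Section 3 collects the basic inequalities. Section 4 states the main theorem and proves its lower bounds, and Section 5 constructs the matching codes. Section 6 treats the pointwise and Rényi redundancies.

## 2. Notation and Definitions

The alphabet is $\Sigma=\mathbb Z_r$, where $r\ge2$ is fixed. A source $\psi\in\Lambda_c$ has $c$ transitions, which divide $\{1,\dots,n\}$ into $q=c+1$ segments of lengths $\ell_i\ge1$. The letters are independent, and those of segment $i$ have an arbitrary probability mass function (PMF) $\theta_i$. Adjacent PMFs may coincide, so $\Lambda_c$ includes the sources with fewer transitions. The law of the string is $P_\psi$. A statement about fixed $m$ refers to $q=\lfloor n/m\rfloor$.

Code lengths are in nats, and integer length constraints are ignored, so a code is a PMF $Q$ on $\Sigma^n$. It may depend on $n$ and $c$. Redundancies are not normalized by $n$:

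$$R=\inf_Q\sup_{\psi\in\Lambda_c}D(P_\psi\|Q),\qquad R_\alpha=\inf_Q\sup_{\psi\in\Lambda_c}D_\alpha(P_\psi\|Q).$$

Here $D_\alpha(P\|Q)=(\alpha-1)^{-1}\ln\sum P^\alpha Q^{1-\alpha}$ for $1<\alpha<\infty$, while $D_1=D$ and $D_\infty(P\|Q)=\ln\max P/Q$. Thus $R_\infty$ is the minimax pointwise redundancy [10], and $R_\alpha$ is the minimax Rényi redundancy [11].

The *increments* of a string are $y_t=x_{t+1}-x_t\in\mathbb Z_r$. A nonzero increment is a *switch*, and $s(\cdot)$ counts the switches of a string or of a word of increments. Put

$$A_j=\binom{n-1}j(r-1)^j,\qquad N=r\sum_{j\le c}A_j,\qquad \Delta=R-\ln N,\qquad \Delta_\alpha=R_\alpha-\ln N.$$

We measure the density of transitions by

$$p=\frac c{n-1},\qquad \lambda=\ln\frac{(r-1)(1-p)}p,\qquad \delta=\lambda-\ln4. \tag{2.1}$$

**Throughout, $p$ lies in a fixed compact subinterval of $(0,(r-1)/r)$.** Hence $\lambda$ is bounded away from $0$ and $\infty$, and

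$$\delta=\ln\left[1+\frac{(r-1)(m-m^*)}4\right]+O(1/n). \tag{2.2}$$

The constants in the main theorem are

$$\beta=\begin{cases}3,&r=2,\\1,&r\ge3,\end{cases}\qquad \rho=\ln\frac{r+3}4,\qquad K=\beta\rho\ln4,\qquad L_\delta=\frac{\beta\ln4}\delta .$$

Note that $K>1/2$ and $\rho L_\delta=K/\delta$.

A *coin* is a uniform PMF on two letters. We write $H$ for entropy, $\gamma(\theta)=1-\sum_u\theta(u)^2$, and $z^+=\max(z,0)$. The symbols $a$ and $C$ denote positive constants, respectively small and large, which may change between statements. Constants may depend on $r$, on the interval containing $p$, and on fixed parameters $\varepsilon$ and $\alpha$, but not on $n$, $c$ or $\psi$.

## 3. Redundancy, Capacity and Entropy

If $\Psi$ is a random source with mixture $\bar P$, then for every code $Q$,

$$E\,D(P_\Psi\|Q)=I(\Psi;X^n)+D(\bar P\|Q). \tag{3.1}$$

Hence $R\ge I(\Psi;X^n)$, which is the elementary half of the redundancy capacity theorem [12]. The uniform prior on the deterministic sources gives $\Delta\ge0$.

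For $\alpha>1$, put $\alpha'=\alpha/(\alpha-1)$, with $\infty'=1$. Jensen's inequality gives the standard bound (see [13])

$$D_\alpha(P\|Q)\ge D(V\|Q)-\alpha'D(V\|P) \tag{3.2}$$

for every PMF $V$ on the support of $P$. In particular, $\Delta_\alpha\ge\Delta$.

Let $Q_0$ be the law under which the first letter is uniform and the increments are independent, equal to $0$ with probability $1-p$ and to each other value with probability $p/(r-1)$. Its expectation is denoted by $E_0$. A word $y$ of $B$ increments has probability

$$Q_0(y)=(1-p)^Be^{-\lambda s(y)},\qquad\text{where}\quad -\ln(1-p)=\rho+O(|\delta|). \tag{3.3}$$

The ratio $A_{j+1}/A_j=(r-1)(n-1-j)/(j+1)$ is greater than $e^\lambda$ for $j<c$, and less than $e^\lambda$ for $j\ge c$. Together with Stirling's formula, this gives

$$\ln N=\ln A_c+O(1)=\lambda c-(n-1)\ln(1-p)-\tfrac12\ln n+O(1), \tag{3.4}$$

which implies (1.2).

We also need to know which PMFs produce switches at the least entropy. Let $t_1\ge t_2\ge\cdots$ be the probabilities of $\theta$, and define

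$$g(\theta)=H(\theta)-\gamma(\theta)\ln4,\qquad v=2t_1-1,\qquad \tau=1-t_1-t_2,\qquad d(\theta)=v^2+\tau .$$

The quantity $d$ measures the distance from a coin. The inequality $g\ge0$ is a case of the bounds in [9]. We include a proof because a stable form is required.

**LEMMA 3.1.** *For every $\theta$, we have $g(\theta)\ge0$ and $|\gamma(\theta)-\frac12|\le2d(\theta)$. There is $a>0$ such that $g(\theta)<a\gamma(\theta)$ implies $g(\theta)\ge a\,d(\theta)$.*

*Proof.* Let $\chi(t)=-\ln t-(1-t)\ln4$ and $\phi(t)=t\chi(t)$, with $\phi(0)=0$. Then $g=\sum_j\phi(t_j)$. The function $\chi$ is strictly convex and vanishes at $\frac12$ and at $1$, so it is positive and decreasing on $(0,\frac12)$. The series $h(t_1)=\ln2-\sum_{j\ge1}v^{2j}/(2j(2j-1))$, whose coefficients sum to $\ln 2$, gives

$$\phi(t_1)+\phi(1-t_1)=\sum_{j\ge2}\frac{v^2-v^{2j}}{2j(2j-1)}\ge\left(\ln2-\tfrac12\right)v^2(1-v^2). \tag{3.5}$$

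If $t_1\le\frac12$, every term of $g$ is nonnegative, and all terms vanish only for a coin. If $t_1>\frac12$, monotonicity of $\chi$ gives $g\ge\phi(t_1)+\phi(1-t_1)$. Hence $g\ge0$, with equality only at coins and point masses. The bound on $\gamma$ follows from $0\le\gamma-(1-v^2)/2\le2\tau$.

Near a point mass, $g/\gamma\to\infty$, because $H\ge-(1-t_1)\ln(1-t_1)$ and $\gamma\le2(1-t_1)$. By compactness, the condition $g<a\gamma$ with $a$ small therefore confines $\theta$ to any prescribed neighborhood of the coins. In such a neighborhood,

$$g\ge\phi(t_1)+\phi(1-t_1)-C\tau+\tau\chi(\tau).$$

Since $\chi(\tau)\to\infty$ as $\tau\to0$, the last assertion follows from (3.5). ∎

## 4. The Lower Bounds

The main result is the following theorem. Its lower bounds are proved in this section and its upper bounds in Section 5.

**THEOREM 4.1.** *Fix $r\ge2$, $0<\varepsilon<\frac12$, and a compact subinterval of $(0,(r-1)/r)$. There is $\delta_0>0$ such that the following hold for all sufficiently large $n$, uniformly for $p$ in that interval.*

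*(a) If $\delta\le(K-\varepsilon)/\ln n$, then*

$$\Delta=-\ln\left(|\delta|+\frac1{\ln n}\right)+O(1).$$

*(b) If $(K+\varepsilon)/\ln n\le\delta\le\delta_0$, then*

$$\left|\ \ln\frac\Delta n+\frac K\delta+(\ln2)\sqrt{2L_\delta\ln L_\delta}\ \right|\le\varepsilon\sqrt{L_\delta\ln L_\delta}.$$

*(c) If $\delta\ge\varepsilon$, then $\Delta=\Theta(n)$.*

By (2.2), the theorem implies (1.3). It also implies (1.4) and (1.5) for every $r$, with $m^*$ in place of $5$ and $x^*=4K/(r-1)$.

### 4.1. The Coin Block

Our priors fix the first letter and use deterministic increments, except inside blocks of the following kind. After a deterministic letter $u$, a *coin block of order $L$* consists of $L$ independent letters, uniform on $\{u+1,u+2\}$, followed by the deterministic letter $u$. It uses two transitions. Its $B=L+1$ increments have a law $P_L$, which is uniform on $2^L$ words and does not depend on $u$.

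The number of switches among the $L$ random letters is binomial with parameters $(L-1,\frac12)$. Each end of the block contributes a switch with probability $1$ if $r\ge3$, and with probability $\frac12$ if $r=2$. Hence $E_{P_L}s=2+(L-\beta)/2$. The *gain* of the block is

$$G_L=\lambda(E_{P_L}s-2)-L\ln2=\frac{\delta L-\beta\lambda}2. \tag{4.1}$$

For $\delta>0$, this equals $\frac\delta2(L-L_\delta-\beta)$.

### 4.2. A Single Hidden Block

A block without positive gain is still useful if its length is random, because it makes the total number of switches uncertain. We use the usual second moment comparison between a planted and a uniform distribution.

**LEMMA 4.1.** *There is $a>0$ such that, for large $n$ and every integer $1\le J\le a\ln n$,*

$$\Delta\ge\ln J+\delta(J+1)/4-O(1).$$

*Proof.* Choose $L$ uniformly from $\{1,\dots,J\}$. Mark off $M=\lfloor(n-1)/B\rfloor$ disjoint slots of $B$ increments, and place a coin block in a uniformly chosen slot. Choose the other increments uniformly among the words with exactly $c-2$ switches, and make them deterministic. This defines a random source $\Psi\in\Lambda_c$.

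Let $Y$ be the whole increment vector, and let $y$ be the word emitted by the block. Then $s(Y)=j$, where $j=c-2+s(y)$. Consequently,

$$I(\Psi;Y)\ge H(s(y))+H(Y\mid L,y)-E L\ln2. \tag{4.2}$$

Since $\sum_{l\ge0}\binom li2^{-l}=2$ for each $i\ge0$, and the ends of the block add $0$, $1$ or $2$ switches, each value of $s(y)$ has probability at most $6/J$. Thus $H(s(y))\ge\ln(J/6)$.

Now fix $L$ and $y$, and let $T$ count the slots that contain $y$. Under the uniform law on the $A_j$ vectors with $j$ switches, let $\pi_1$ and $\pi_2$ be the probabilities that one given slot, and two given slots, contain $y$. The conditional law of $Y$ has density $T/(M\pi_1)$ with respect to this uniform law. By Jensen's inequality, its entropy is at least

$$\ln A_j-\ln\frac{M\pi_1+M(M-1)\pi_2}{(M\pi_1)^2}. \tag{4.3}$$

When at most $2B$ coordinates of the uniform vector are revealed one at a time, each is a switch with conditional probability $p+O(J/n)$. Therefore $\pi_i=Q_0(y)^i(1+O(J^2/n))$ for $i=1,2$. If $a$ is small, then $Q_0(y)\ge n^{-1/2}$, so $M\pi_1\to\infty$ and the second term of (4.3) is $o(1)$. Also,

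$$\ln A_j=\ln A_c+\lambda(s(y)-2)+O(J^2/n).$$

Substitution in (4.2) gives $R\ge\ln A_c+\ln J+E\,G_L-O(1)$. The lemma follows from (3.4) and (4.1). ∎

Take $J=\max\{1,\lfloor a/(|\delta|+1/\ln n)\rfloor\}$. Then $|\delta|J=O(1)$, and the lower bound of Theorem 4.1(a) follows.

### 4.3. A Positive Density of Hidden Blocks

We now insert blocks with probability $\omega$ per slot. To hide them, we remove the corresponding probability from the deterministic words, so that the output law remains close to $Q_0$. The lemma is stated for every order $\alpha$, since it is needed again in Section 6.

Let $V$ be a PMF on the support of $P_L$, let $0<\omega<1$, and put

$$G=\lambda(E_Vs-2)-H(V)-\alpha'D(V\|P_L),\qquad F=E_V\left[\ln\frac{\omega V}{Q_0}\right]^+ .$$

For $\alpha=1$, take $V=P_L$ and $G=G_L$.

**LEMMA 4.2.** *There are $a,C>0$ such that, for large $n$, $B\le an$ and $M=\lfloor an/B\rfloor$,*

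$$\Delta_\alpha\ge M\omega(G-F)-C(B+\omega^2n+\ln n). \tag{4.4}$$

*Proof.* Choose $a\le\frac14$ so that $an\le\min(c,n-1-c)$. Let $\nu$ be the PMF proportional to $(Q_0-\omega V)^+$ on words of $B$ increments. The normalizing sum is at least $1-\omega$, so

$$(1-\omega)\nu\le(Q_0-\omega V)^+. \tag{4.5}$$

Fill the first $M$ slots independently. Each receives a coin block with probability $\omega$, and otherwise a deterministic word drawn from $\nu$. Let $c_1\le B$ be the number of transitions used by one slot, and let $c'$ be the total over all slots. Fill the remaining $n'=n-1-MB$ positions with a deterministic word, chosen uniformly among those with $c-c'$ switches. The choice of $a$ makes this possible, and the resulting source $\Psi$ belongs to $\Lambda_c$.

Let $Y$ be the output when every coin block emits according to $V$ instead of $P_L$. By (3.1) and (3.2),

$$R_\alpha\ge I(\Psi;Y)-M\omega\alpha'D(V\|P_L), \tag{4.6}$$

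where the last term is absent for $\alpha=1$.

The output law of one slot is $Q_1=\omega V+(1-\omega)\nu$. By (4.5), it equals $\omega V$ where $\omega V>Q_0$, and it is at most $Q_0$ elsewhere. Hence $D(Q_1\|Q_0)\le\omega F$. By (3.1) and (3.3), the mutual information of one slot is at least

$$-B\ln(1-p)+\lambda Ec_1+\omega\left[\lambda(E_Vs-2)-H(V)-F\right]. \tag{4.7}$$

The final word is a function of $\Psi$, and it is independent of the slot outputs given the slot choices. By the chain rule, it adds at least its conditional entropy given those choices. The standard lower bound on a binomial coefficient, together with the bound $(t-p)^2/(p(1-p))$ on the binary divergence, shows that this entropy is at least

$$-n'\ln(1-p)+\lambda(c-Ec')-\frac{E(c'-MBp)^2}{n'p(1-p)}-\ln n. \tag{4.8}$$

The measure $Q_0-(1-\omega)\nu$ is nonnegative and has mass $\omega$. Since $B\ge2$, it follows that $|Ec_1-Bp|\le\omega B$. Therefore

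$$E(c'-MBp)^2\le MB^2+(M\omega B)^2\le nB+\omega^2n^2.$$

Adding $M$ times (4.7) to (4.8), and using (4.6) and (3.4), gives (4.4). ∎

If $\delta\ge\varepsilon$, choose a constant $L$ with $G_L\ge1$. Then choose a sufficiently small constant $\omega\le\min_yQ_0(y)$. This makes $F=0$, and the right side of (4.4) is at least a positive multiple of $n$. Since $R\le n\ln r$, Theorem 4.1(c) is proved.

For part (b), take

$$L=\left\lceil L_\delta+\beta+\sqrt{L_\delta}\,\right\rceil,\qquad z=\sqrt{\tfrac12L\ln L},\qquad \omega=(1-p)^Be^{-\delta L/2-\lambda(2+z)}.$$

Then $B=O(\ln n)$ and $G_L\ge\beta\ln2/\sqrt{L_\delta}$. On the support of $P_L$, we have $\ln(\omega P_L/Q_0)=\lambda(s-2-L/2-z)$. Hoeffding's inequality [14] gives

$$F\le\lambda\int_z^\infty e^{-2t^2/L}\,dt\le\frac\lambda{4z},$$

which is at most $G_L/2$ for small $\delta$. By (3.3),

$$\ln\omega=-\frac K\delta-(\ln2)\sqrt{2L_\delta\ln L_\delta}+O\big(\sqrt{L_\delta}\big). \tag{4.9}$$

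The first term of (4.4) is thus at least $an\omega L_\delta^{-3/2}$. If $\delta_0$ is small, it dominates $C\omega^2n$, and it is at least

$$ne^{-(K+\varepsilon/2)/\delta}\ge n^{\varepsilon/(2K+2\varepsilon)}. \tag{4.10}$$

It therefore also dominates $C(B+\ln n)$. Equation (4.9) now gives the lower bound of part (b).

## 5. Tightness and Achievability

For a source $\psi$, let $W$ be the number of switches inside segments, and let $W'$ be the number of transitions at which no switch occurs. Then $s-c=W-W'$, and

$$E_\psi W=\sum_i(\ell_i-1)\gamma(\theta_i),\qquad E_\psi W'=\sum_{i<q}\langle\theta_i,\theta_{i+1}\rangle .$$

All codes in this section have the form

$$Q(x^n)=Z^{-1}\exp\{-\lambda(s-c)-\eta|s-c|+f(x^n)\}, \tag{5.1}$$

where $0<\eta\le\lambda$, and $f\ge0$ is a bonus for exceptional strings. Since $|s-c|\le W+W'$,

$$D(P_\psi\|Q)\le\ln Z+\Gamma(\psi)-E_\psi f, \tag{5.2}$$

where

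$$\Gamma(\psi)=(\lambda+\eta)E_\psi W-(\lambda-\eta)E_\psi W'-\sum_i\ell_iH(\theta_i).$$

By (3.3) and (3.4),

$$Z\le CN\sqrt n\;E_0\,e^{-\eta|s-c|+f}. \tag{5.3}$$

If $s'$ counts the switches in a fixed set of at least $n/5$ positions, each of its values has $Q_0$-probability at most $C/\sqrt n$. Hence, for every integer $j$,

$$E_0\,e^{-\eta|s'-j|}\le\frac C{\eta\sqrt n}. \tag{5.4}$$

### 5.1. Below the Critical Length

Suppose $\delta<0$. Take $f=0$ and $\eta=\min(|\delta|,\lambda)$. Then $\lambda+\eta\le\ln4$, so Lemma 3.1 gives $\Gamma(\psi)\le-\sum_iH(\theta_i)$. Also $\eta\ge a|\delta|$. By (5.2)–(5.4),

$$D(P_\psi\|Q)\le\ln N+\ln\frac1{|\delta|}+O(1)-\sum_iH(\theta_i). \tag{5.5}$$

This proves the upper bound of Theorem 4.1(a) for $\delta\le-1/\ln n$.

The bound also shows a difference from the regime of [4]. Under the uniform prior, the $\theta_i$ are independent and uniform on the simplex, so the last sum in (5.5) is of order $n$ with probability tending to one. Thus, for fixed $r/(r-1)<m<m^*$, a code that is minimax within $O(1)$ beats the minimax value by order $n$ on most sources.

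### 5.2. The Sources That Gain

For the rest of this section, put $\xi=\delta+\eta$ and assume

$$\frac1{4\ln n}\le\xi\le\xi_0,\qquad 0<\eta\le5\xi, \tag{5.6}$$

where $\xi_0$ is a sufficiently small constant. Then $\lambda+\eta=\ln4+\xi$, $\lambda-\eta=\ln4+O(\xi)$ and $\delta=O(\xi)$. Write $L=L_\xi$, which is $O(\ln n)$.

The interior of segment $i$ contributes to $\Gamma$ the amount

$$\sigma_i=(\ln4+\xi)(\ell_i-1)\gamma(\theta_i)-\ell_iH(\theta_i).$$

Call the segment *active* if $\sigma_i>0$. For $r\ge3$, a *cluster* is a single active segment. For $r=2$, it is a maximal sequence of consecutive active segments.

**LEMMA 5.1.** *Under (5.6), every active segment has $d(\theta_i)\le C\xi$. Moreover, there is a constant $C_1$ such that*

$$\Gamma(\psi)\le C+\sum_{\text{clusters}}\frac\xi2\,(\ell-L+C_1), \tag{5.7}$$

*where $\ell$ is the number of letters in the cluster.*

*Proof.* We have $\sigma_i=\ell_i(\xi\gamma-g)-(\ln4+\xi)\gamma$, with $\gamma$ and $g$ evaluated at $\theta_i$. An active segment therefore has $g<\xi\gamma$. By Lemma 3.1, it satisfies $ad\le g\le\xi$ and $|\gamma-\frac12|\le2d$. For small $\xi$, it follows that

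$$\sigma_i\le\frac{\xi\ell_i}2-\frac a2\ell_iv_i^2-\ln2+C\xi, \tag{5.8}$$

where $v_i$ is the value of $v$ for $\theta_i$. In particular, $\ell_i\ge1/\xi$.

If $r\ge3$, discard the inactive segments and the term in $W'$. Then (5.8) gives (5.7), since $\xi L/2=\ln2$.

If $r=2$, a transition adjacent to segment $i$ subtracts at least $(\lambda-\eta)(1-v_i)/2$ from $\Gamma$, whatever the neighboring PMF is. Add a fictitious transition of cost $(\lambda-\eta)/2$ at each end of the string, which changes $\Gamma$ by $O(1)$. A cluster of $j$ segments then touches $j+1$ transitions, and no transition touches two clusters. These transitions subtract at least

$$(j+1)(\ln2-C\xi)-(\lambda-\eta)\sum_iv_i,$$

where the sum is over the cluster. For each of its segments,

$$(\lambda-\eta)v_i-\frac a2\ell_iv_i^2\le\frac C{\ell_i}\le C\xi .$$

The net contribution of the cluster is therefore at most

$$\frac{\xi\ell}2-(2j+1)(\ln2-C\xi)\le\frac{\xi\ell}2-3\ln2+3C\xi .$$

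Since $\xi L/2=3\ln2$ in this case, (5.7) follows. ∎

### 5.3. The Code Near the Critical Length

The bonus must pay for every cluster in expectation, while rarely being awarded under $Q_0$. A cluster only slightly longer than $L$ gains very little. It is therefore enough to reward it on the occasions when it switches unusually often. This produces the second term of the exponent.

**LEMMA 5.2.** *Fix $0<\varepsilon<\frac12$. Under (5.6), with $\xi_0$ sufficiently small and $n$ sufficiently large,*

$$\Delta\le\ln\frac1\eta+C+n\exp\left\{-\frac K\xi-(1-\varepsilon)(\ln2)\sqrt{2L\ln L}\right\}. \tag{5.9}$$

*Proof.* A *window of order $k$* consists of $k+1$ consecutive letters. Let $\mathcal A(k,z)$ be the event that it contains at most two distinct letters and at least $k/2+z$ switches. This event depends only on the $k$ increments of the window. Put

$$k_1=\lfloor L-C_1\rfloor-1,\qquad k_2=k_1+\lceil L^{1/2+\varepsilon/4}\rceil,\qquad z_1=\sqrt{\tfrac12(1-\varepsilon)L\ln L}.$$

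A window of order $k_1$ is *marked* if $\mathcal A(k_1,z_1)$ occurs, and a window of order $k_2$ is marked if $\mathcal A(k_2,0)$ occurs. Divide the positions $1,\dots,n-1$ into consecutive cells of size $k_1$, the last possibly shorter. Define $f$ as $\sqrt L$ times the number of cells in which a marked window starts.

We first show that $E_\psi f\ge\Gamma(\psi)-C$. Consider a window of order $k_1$ or $k_2$ inside a cluster, with law $P$. Let $U$ be the law of independent fair tosses on the two most probable letters of the cluster, which form the whole alphabet when $r=2$. Put $b=2/\varepsilon$. Each letter contributes to $E_U(U/P)^b$ the factor

$$\tfrac12\left[(1+v)^{-b}+(1-v-2\tau)^{-b}\right]=1+O(v^2+\tau)=1+O(\xi).$$

There are $O(1/\xi)$ letters, so $E_U(U/P)^b\le C$. Hölder's inequality then gives $P(\mathcal A)\ge a\,U(\mathcal A)^{1+\varepsilon/2}$ for every event $\mathcal A$.

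Under $U$, the number of switches is binomial with success probability $\frac12$. Thus $U(\mathcal A(k_2,0))\ge\frac12$, and Stirling's formula gives $U(\mathcal A(k_1,z_1))=L^{-1+\varepsilon+o(1)}$ as $L\to\infty$. Consequently,

$$P(\mathcal A(k_1,z_1))\ge L^{-1+\varepsilon/2},\qquad P(\mathcal A(k_2,0))\ge a. \tag{5.10}$$

Disjoint windows of these orders start in different cells, so their bonuses add. A cluster with a positive term in (5.7) has $\ell\ge k_1+1$, and there are two cases.

- If $\ell\le k_2$, its term is at most $CL^{-1/2+\varepsilon/4}$. One window of order $k_1$ inside it earns an expected bonus of at least $L^{-1/2+\varepsilon/2}$, which is larger.
- If $\ell>k_2$, it contains at least $\ell/(4L)$ disjoint windows of order $k_2$. They earn at least $a\ell/(4\sqrt L)\ge\xi\ell/2$, which again covers its term.

Hence $E_\psi f\ge\Gamma(\psi)-C$ for every $\psi$, and (5.2) gives $R\le\ln Z+C$.

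It remains to bound $Z$. Given the first letter, at most $(r-1)2^k$ windows of order $k$ use at most two letters. Since $\delta=O(1/L)$, equation (3.3) gives, for $k,z\le2L$,

$$Q_0(\mathcal A(k,z))\le(r-1)2^k(1-p)^ke^{-\lambda(k/2+z)}\le Ce^{-\rho k-z\ln4}.$$

We have $L^{1/2+\varepsilon/4}\gg z_1$ and $\rho L=K/\xi$. The $Q_0$-probability that a marked window starts in a given cell is therefore at most

$$\pi=CL\exp\{-K/\xi-z_1\ln4\}.$$

We handle the dependence between cells by splitting into residue classes, as in [14]. Write $f=f_0+f_1+f_2+f_3$ according to the cell index modulo $4$. Since $k_2\le2k_1$, the contribution of a cell depends only on the increments in that cell and the next two. Under $Q_0$, each $f_i$ is thus a sum of independent terms. It is also independent of the cells congruent to $i+3$, which contain at least $n/5$ positions. Conditioning on all other increments and applying (5.4), we obtain

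$$E_0\,e^{-\eta|s-c|+4f_i}\le\frac C{\eta\sqrt n}\,E_0\,e^{4f_i}\le\frac C{\eta\sqrt n}\exp\left\{n\pi e^{4\sqrt L}\right\}.$$

By convexity, $e^f\le\frac14\sum_ie^{4f_i}$. Thus (5.3) gives

$$\ln Z\le\ln N+\ln(1/\eta)+C+n\pi e^{4\sqrt L}.$$

Finally, $z_1\ln4=\sqrt{1-\varepsilon}\,(\ln2)\sqrt{2L\ln L}$, and $\sqrt{1-\varepsilon}>1-\varepsilon$. This margin absorbs the factor $CLe^{4\sqrt L}$, which proves (5.9). ∎

We can now complete the proof of Theorem 4.1. In the remaining range of part (a), namely $-1/\ln n\le\delta\le(K-\varepsilon)/\ln n$, choose $\eta$ so that $\xi=(K-\varepsilon/2)/\ln n$. Then (5.6) holds, $\eta\ge\varepsilon/(2\ln n)$, and the last term of (5.9) is at most $1$. Hence $\Delta\le\ln\ln n+O(1)$.

For part (b), take $\eta=\delta^2$ and apply Lemma 5.2 with $\varepsilon/2$. Then $L_\xi=L_\delta-O(1)$. The term $\ln(1/\eta)$ is $O(\ln\ln n)$, which is negligible because the last term of (5.9) is at least the quantity in (4.10) when $\delta_0$ is small. This gives the upper bound of part (b) and concludes the proof of Theorem 4.1. ∎

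## 6. The Pointwise and Rényi Redundancies

A more pessimistic measure of redundancy has a smaller critical length. Define

$$\lambda_\alpha=\frac{\ln(2^\alpha-1)}{\alpha-1}\quad(1<\alpha<\infty),\qquad \lambda_\infty=\ln2 .$$

The number $e^{\lambda_\alpha}$ also appears in the Rényi capacity of the Z-channel computed in [11].

**THEOREM 6.1.** *Fix $1<\alpha\le\infty$ and $\varepsilon>0$, and let $p$ lie in a fixed compact subinterval of $(0,(r-1)/r)$. As $n\to\infty$, we have $\Delta_\alpha=O(1)$ if $\lambda\le\lambda_\alpha-\varepsilon$, and $\Delta_\alpha=\Theta(n)$ if $\lambda\ge\lambda_\alpha+\varepsilon$. The critical mean segment length is therefore*

$$m^*_\alpha=1+\frac{e^{\lambda_\alpha}}{r-1}.$$

For binary sources, the critical lengths of orders $1$, $2$ and $\infty$ are $5$, $4$ and $3$. In particular, the minimax average and pointwise redundancies differ by $O(1)$ for fixed $m<3$, and by order $n$ for fixed $3<m\le5$.

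*Proof.* Suppose first that $\lambda\le\lambda_\alpha-\varepsilon$. Use $Q=Z^{-1}e^{-\lambda_\alpha(s-c)^+}$. Since $A_{c+j}\le A_ce^{\lambda j}$, we have $Z\le CN$. Also $(s-c)^+\le W$. It suffices to prove that $D_\alpha(P_\psi\|Q)\le\ln Z$.

For $\alpha=\infty$, the probability of a segment is at most $\prod_t\sqrt{\theta(x_t)\theta(x_{t+1})}$, where the product is over its adjacent pairs. Each switch contributes a factor of at most $\frac12$. Hence $P_\psi\le2^{-W}\le ZQ$.

For $\alpha<\infty$, put $w=2^\alpha-1$. By independence of the segments, it suffices to show that for every $\theta$ and $\ell$,

$$\sum_{x\in\Sigma^\ell}w^{s(x)}\prod_t\theta(x_t)^\alpha\le1. \tag{6.1}$$

Let $\Phi(t)=wt^\alpha/(1+(w-1)t^\alpha)$ and $\Phi_u=\Phi(\theta(u))$. We claim that

$$\sum_u\Phi_u\le1. \tag{6.2}$$

On $(0,\frac12]$, the function $wt/\Phi(t)=t^{1-\alpha}+(w-1)t$ has derivative at most $(2-\alpha)2^\alpha-2\le0$. Thus $\Phi(t)/t$ is nondecreasing there, and it equals $1$ at $\frac12$. This proves (6.2) when no probability exceeds $\frac12$.

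Otherwise, the same monotonicity allows us to merge all letters except the most probable one. It remains to show that $\Phi(t)+\Phi(1-t)\le1$ for $0<t<1$. Since $\Phi(t)/(1-\Phi(t))=w/(t^{-\alpha}-1)$, this is equivalent to

$$(t^{-\alpha}-1)\big((1-t)^{-\alpha}-1\big)\ge w^2 .$$

Set $t=1/(1+e^z)$ and $\kappa(z)=\ln((1+e^z)^\alpha-1)$. The derivative $\kappa'(z)=\alpha(1-t)/(1-t^\alpha)$ increases with $z$, by convexity of $t^\alpha$. Hence $\kappa(z)+\kappa(-z)\ge2\kappa(0)$, which is the required inequality. This proves (6.2).

Let $S_\ell(u)$ be the part of the sum (6.1) with $x_1=u$. Then $S_1(u)=\theta(u)^\alpha\le\Phi_u$. By induction and (6.2),

$$S_{\ell+1}(u)=\theta(u)^\alpha\Big[S_\ell(u)+w\sum_{u'\ne u}S_\ell(u')\Big]\le\theta(u)^\alpha\big[\Phi_u+w(1-\Phi_u)\big]=\Phi_u .$$

Summing over $u$ proves (6.1).

Now suppose that $\lambda\ge\lambda_\alpha+\varepsilon$. In Lemma 4.2, choose $V$ so that the $L$ random letters of the block form a stationary symmetric two-state Markov chain. Its switching probability is $b=w/(1+w)$, or $b=1$ if $\alpha=\infty$. Then

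$$E_Vs=Lb+O(1),\qquad H(V)=Lh(b)+O(1),\qquad D(V\|P_L)=L\ln2-H(V).$$

For finite $\alpha$, we have $b\ln w+h(b)=\alpha\ln2$. In all cases, therefore,

$$G=L\left[\lambda b+(\alpha'-1)h(b)-\alpha'\ln2\right]+O(1)=Lb(\lambda-\lambda_\alpha)+O(1).$$

Choose a constant $L$ with $G\ge1$, and then a sufficiently small constant $\omega$, for which $F=0$. Lemma 4.2 gives $\Delta_\alpha\ge an$. The uniform code gives $R_\alpha\le n\ln r$, which completes the proof. ∎

## 7. Summary and Conclusions

We studied piecewise stationary memoryless sources over a fixed alphabet, with unrestricted letter probabilities and a known number of transitions proportional to the string length. Below the mean segment length $(r+3)/(r-1)$, the deterministic sources account for the minimax average redundancy within a constant. At that length the remaining sources add $\ln\ln n+O(1)$ nats. Above it they add a linear term, whose onset was determined to two terms in the exponent. The corresponding critical length was found for every Rényi order greater than one and for the pointwise redundancy.

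The exact redundancy per letter at a fixed $m>m^*$, the borderline $x=x^*$ in (1.5), and the analogous problem for Markov segments remain open.
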